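# Windowed Mirror Sinkhorn: Online Matrix Prediction in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online matrix prediction, a learner predicts adversarially chosen entries of an $n\times n$ matrix and competes with all cuts, all rankings, or all matrices of small norm. Near-optimal regret is known to be attainable in polynomial time, but existing algorithms process the whole matrix to answer one query. We show that this is unnecessary. Our algorithm replaces the projection of matrix mirror descent by one damped Sinkhorn scaling, and recomputes its iterates only on a hierarchy of time windows. For every fixed $K$, its regret against cuts over $T\ge n$ rounds is $O(\sqrt{nT}\log^K T)$, and its amortized time per round is $\tilde O(T^{1/K}\min\{T/n,n\})$. Letting $K$ grow, any constant average regret is reached after $n^{1+o(1)}$ rounds at a cost of $n^{o(1)}$ per round. Both exponents are optimal. The guarantees hold with high probability against adaptive adversaries.

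## 1 Introduction

Many learning tasks ask for one entry of a matrix at a time. In online max-cut, the learner is shown two items and predicts whether they lie on opposite sides of a partition. In online gambling, it predicts the winner of a match and competes with the best ranking of the teams (Abernethy, 2010). In collaborative filtering, it predicts a rating and competes with all matrices of small trace norm (Cesa-Bianchi & Shamir, 2011).

Hazan, Kale & Shalev-Shwartz (2012) obtained near-optimal regret for all three tasks with matrix exponentiated gradient (Tsuda et al., 2005). For max-cut their regret is $O(\sqrt{nT\log n})$, and they prove a lower bound of $\Omega(\sqrt{nT})$. Each round requires an entropic projection and takes time $\tilde O(n^3)$. Christiano (2014) removed the logarithm by solving a log-determinant program in each round. Foster et al. (2018) avoid projections in the trace norm problem by placing a second-order correction inside the exponential, but evaluate a spectral function of the full matrix in each round. Sketches of the exponential (Allen-Zhu & Li, 2017; Carmon et al., 2019) avoid eigendecompositions, and still multiply by the whole cumulative loss matrix in each round.

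Learning takes $\Omega(n)$ rounds, so all these methods need at least quadratic total time. The offline max-cut relaxation, by contrast, can be solved to constant accuracy in nearly linear time (Arora & Kale, 2007; Lee & Padmanabhan, 2020; see also Cai & Lindsey, 2025). Gradient descent on a factorization touches only two short vectors per round, but its guarantees assume random queries and a low-rank ground truth (Jin et al., 2016). This leaves the following question, which to our knowledge was open.

> *Can near-optimal regret in adversarial matrix prediction be achieved in time sublinear in $n$ per round, or even in almost linear total time?*

We answer it positively. The form of our scaling step echoes the Mirror Sinkhorn algorithm of Ballu & Berthet (2023) for transport polytopes. That algorithm never computes a projection. Each multiplicative step is followed by a single scaling, whose price is known for every feasible comparator, and the progress made by that scaling pays for the infeasibility of the iterates. Our scaling plays a similar role for the diagonal constraints of a Gram matrix. A step then reads only a $2\times2$ submatrix of the iterate and tolerates errors in it, which lets us leave the iterate out of date for long periods.

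Several ingredients are borrowed. Nested rebuilding goes back to Bentley & Saxe (1980), Gaussian sketches of the exponential to Arora & Kale (2007), and their uniform accuracy on sparse vectors to compressed sensing (Baraniuk et al., 2008). We add the predictions of several learners as in Cutkosky (2019), and clip them as in Cutkosky (2020). Our scaling also does the work of the second-order correction of Foster et al. (2018). The new element is a recursion in which a faster learner, restarted on each window, enforces the condition under which a slower one may stay out of date.

**Our contributions.**

- We give an algorithm with **near-optimal regret and sublinear time per round**. Against cuts, it reaches average regret $\varepsilon$ in amortized time $\varepsilon^{-2}(n/\varepsilon)^{o(1)}$ per round.
- We cover **all three problems** of Hazan et al. (2012), with convex Lipschitz losses and an adversary who sees the state of the algorithm.
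- We derive a stochastic guarantee, a mistake bound under a margin, and a bound on the residuals over all rectangles.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\log_+=\max\{\log,0\}$. The vectors $e_a$ form the standard basis. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\preceq$ is the semidefinite order. Exponentials and logarithms of symmetric matrices act on the eigenvalues. The notation $\tilde O$ hides powers of $\log T$. Real arithmetic, logarithms, square roots, subgradients and Gaussian samples have unit cost.

## 2 Problem and methods

In round $t\in[T]$, the adversary chooses $(i_t,j_t)\in[m]\times[n]$, and the learner predicts $\hat y_t\in[-1,1]$. The adversary then reveals a convex $1$-Lipschitz loss $f_t:[-1,1]\to\mathbb R$. It may base its choices on everything the learner has computed or drawn so far. The regret against $W\in[-1,1]^{m\times n}$ is
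$$\operatorname{Reg}_T(W)=\sum_{t=1}^T\big(f_t(\hat y_t)-f_t(W_{i_tj_t})\big).$$

Let $\mathcal F(\beta,\tau)$ be the set of matrices with a factorization $W_{ij}=\langle x_i,x'_j\rangle$, in any dimension, such that
$$\|x_i\|^2\le\beta,\qquad \|x'_j\|^2\le\beta,\qquad \sum_i\|x_i\|^2+\sum_j\|x'_j\|^2\le\tau .$$
The max-norm $\|W\|_{\max}$ is the least $\beta$ for which the first two conditions can be met. The $(\beta,\tau)$-decomposable matrices of Hazan et al. (2012) belong to $\mathcal F(2\beta,2\tau)$.

### 2.1 Matrix mirror descent and Sinkhorn

A comparator is the off-diagonal block of a Gram matrix with bounded diagonal. The diagonal entries play the role of the marginals of a transport plan. As for transport plans, the entropic projection onto these constraints is a scaling: it adds a diagonal matrix to the logarithm of the iterate. Finding that matrix requires an inner loop.

Like Ballu & Berthet (2023), we take one scaling step instead. Suppose that round $t$ involves the indices $a,b$ of the Gram matrix, and that $g_t$ is a descent direction for the loss. The update is $X_{t+1}=\exp(\log X_t+\eta\delta_t)$, where
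$$\delta_t=g_t(e_ae_b^\top+e_be_a^\top)-\theta_{t,a}e_ae_a^\top-\theta_{t,b}e_be_b^\top,\qquad \theta_{t,c}=\kappa\,(1\wedge\log_+\mu_{t,c}).\tag{1}$$
Here $\mu_{t,c}$ is an estimate of the current marginal at $c$. A full Sinkhorn step would subtract $\log\mu_{t,c}$ from the logarithm. Ours is damped and truncated. It does not make the iterate feasible, but it satisfies
$$(\kappa-\theta_{t,c})\,\mu_{t,c}\le\kappa,\tag{2}$$
because $\mu(1-\log\mu)\le1$ for $\mu\ge1$. Every error in our analysis is proportional to $\kappa\mu_{t,c}$. Inequality (2) says that the scaling pays for these errors however large the marginal is.

Computing $X_{t+1}$ is still expensive. Suppose that we hold $X$ fixed over a window of rounds whose increments sum to $\Delta$. By the Golden–Thompson inequality,
$$\operatorname{tr}\exp(\log X+\eta\Delta)\le \operatorname{tr}X+\eta\langle X,\Delta\rangle+\eta^2\langle X,\Delta^2\rangle\qquad\text{if }\eta\Delta\preceq I .\tag{3}$$
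Given a sketch of $X$, the right side can be controlled by updating two vectors per round. The difficulty is the condition $\eta\Delta\preceq I$, which the adversary can try to break by concentrating its queries on a few indices.

We enforce the condition with a second copy of the algorithm. This copy restarts on each window with tiny initial mass, and its step size is larger by a logarithmic factor. If $\eta\Delta$ had a large eigenvalue, its potential would exceed everything the learner can have gained. The second copy involves only the indices seen in the window, so it is cheaper to recompute. It is in turn held fixed on shorter windows, and so on.

### 2.2 Windowed Mirror Sinkhorn

The inputs are three integers: a horizon $T\ge2$, a depth $1\le K\le\log_2T$, and a lifetime $1\le D\le T$. Set
$$L=\log(16T^3),\quad \Lambda=(2L)^K,\quad \zeta=\frac1{4T^2},\quad \kappa=\frac1{\sqrt D},\quad \eta_h=\frac{\kappa}{16}(2L)^{h-K}\quad(h\in[K]).$$

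**Labels.** Each row and each column carries a label. When it is queried and has no label, or its label has already been used in $D$ rounds, it receives the smallest unused positive integer. No label is therefore used more than $D$ times, and all labels lie in $[N]$, where
$$N=2T\wedge\big(m+n+\lfloor 2T/D\rfloor\big).$$
The increments (1) are $N\times N$ matrices indexed by labels. For a set $J$ of rounds, let $\Delta(J)=\sum_{t\in J}\delta_t$.

**Windows.** Let $B=\lceil T^{1/K}\rceil$. For $h\in[K+1]$, the windows of level $h$ partition $[T]$ into consecutive blocks of $B^{K+1-h}$ rounds, the last possibly shorter. Level $1$ has a single window, and the windows of level $K+1$ are single rounds.

**Sketches.** Let $q$ be the Taylor polynomial of $e^{x/2}$ at $0$ of degree $\lceil4L\rceil+4$, and let
$$k=N\wedge\lceil10^4DL\rceil .$$
A sketching matrix $\Pi\in\mathbb R^{N\times k}$ is the identity if $k=N$. Otherwise it has independent $\mathcal N(0,1/k)$ entries. Level $h$ keeps two $N\times k$ matrices $V^h$ and $U^h$, with rows $v^h_a$ and $u^h_a$. Rows are stored only when needed.

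---
**Algorithm 1: Windowed Mirror Sinkhorn**

For $t=1,\dots,T$:

1. **Refresh.** For each $h\in[K]$ such that $t$ starts a window of level $h+1$, let $J$ be the window of level $h$ that contains $t$. Draw a fresh $\Pi$ and set
$$H=\Delta(J\cap[t-1]),\qquad V^h=\sqrt{\zeta\eta_h}\;q(\eta_hH)\,\Pi,\qquad U^h=0 .$$
2. **Score.** Receive $(i_t,j_t)$, with labels $a=a_t$ and $b=b_t$. Compute $p_t=\sum_hp^h_t$, where
$$p_t^h=\langle v^h_a,v^h_b\rangle+4\eta_h\big(\langle u^h_a,v^h_b\rangle+\langle v^h_a,u^h_b\rangle\big).$$
3. **Round.** Predict the point $\hat y_t$ of $[-1,1]$ closest to $p_t$. Take $g'_t\in[-1,1]$ with $-g'_t\in\partial f_t(\hat y_t)$. Set $g_t=0$ if $g'_t(p_t-\hat y_t)>0$, and $g_t=g'_t$ otherwise.
4. **Update.** For each $h$, add $g_tv^h_b$ to $u^h_a$, and add $g_tv^h_a$ to $u^h_b$.
5. **Scale.** For $c\in\{a,b\}$, set $\mu_{t,c}=\sum_h\|v^h_c\|^2$. Store the increment $\delta_t$ given by (1).
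---

**Rounding the scores.** Step 3 makes the prediction feasible and lets us analyze the unconstrained score.

**Proposition 2.1.** *In every round, $g_tp_t\le1$, and $f_t(\hat y_t)-f_t(w)\le g_t(w-p_t)$ for all $w\in[-1,1]$.*

## 3 Theoretical guarantees

We state the general result first and then specialize it. All proofs are in the Appendix.

### 3.1 Online setting

**Theorem 3.1.** *Algorithm 1 runs in amortized time $O(KT^{1/K}k\log T)$ per round. With probability at least $1-1/T$, simultaneously for all $\beta\ge1$, all $\tau$, and all $W\in\mathcal F(\beta,\tau)\cap[-1,1]^{m\times n}$,*
$$\operatorname{Reg}_T(W)\le 9\Lambda\Big(\tau\sqrt D+\frac{\beta T}{\sqrt D}\Big).$$
*If $\beta\le\tau\le\beta T$, the choice $D=\lceil\beta T/\tau\rceil$ gives regret at most $22\Lambda\sqrt{\beta\tau T}$.*

Since $k=O(D\log T)$, the running time can be bounded without reference to $m$ and $n$. For fixed $K$, the regret matches the $\tilde O(\sqrt{\beta\tau T})$ bound of Hazan et al. (2012) up to logarithmic factors.

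### 3.2 Max-cut, gambling and collaborative filtering

A cut $x\in\{\pm1\}^n$ is represented by $W_{ij}=-x_ix_j$, and a ranking $\pi$ by $W_{ij}=\operatorname{sign}(\pi(j)-\pi(i))$. For an outcome $y_t\in\{\pm1\}$, the loss $|\hat y_t-y_t|/2$ is the error probability of a random sign with mean $\hat y_t$.

**Theorem 3.2.** *Let $m=n$ and $T\ge n\ge2$. Each regret statement below holds with probability at least $1-1/T$.*

1. *With $D=\lceil T/n\rceil$, the amortized time is $\tilde O(T^{1/K}\min\{T/n,n\})$. For all $\gamma\ge1$ and all $W\in[-1,1]^{n\times n}$ with $\|W\|_{\max}\le\gamma$,*
$$\operatorname{Reg}_T(W)\le35\Lambda\gamma\sqrt{nT}.$$
*One may take $\gamma=1$ for cuts and $\gamma=\lceil\log_2n\rceil$ for rankings.*
2. *Let $\sqrt n\le\rho\le n^{3/2}$. With $D=\lceil\sqrt n\,T/\rho\rceil$, the amortized time is $\tilde O(T^{1/K}n)$. The regret against all $W\in[-1,1]^{n\times n}$ of trace norm at most $\rho$ is at most $35\Lambda(\rho\sqrt n\,T)^{1/2}$.*

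Balancing $\Lambda$ against $T^{1/K}$ answers the question of the introduction.

**Corollary 3.3.** *For $\varepsilon\in(0,1)$, there is a horizon $T=n\varepsilon^{-2}(n/\varepsilon)^{o(1)}$ at which Algorithm 1, with suitable $K$ and $D$, has regret at most $\varepsilon T$ against all cuts and all rankings with probability at least $1-1/T$. Its amortized time per round is $\varepsilon^{-2}(n/\varepsilon)^{o(1)}$.*

For constant $\varepsilon$ the total time is $n^{1+o(1)}$. The exponent cannot be lowered, since the $\Omega(\sqrt{nT})$ regret bound forces $\Omega(n)$ rounds when $\varepsilon$ is small. The table compares the guarantees for max-cut, up to constant factors.

| Algorithm | Regret | Time per round |
|---|---|---|
| Hazan et al. (2012) | $\sqrt{nT\log n}$ | $\tilde O(n^3)$ |
| Christiano (2014) | $\sqrt{nT}$ | a log-determinant program of order $n$ |
| Algorithm 1, fixed $K$ | $\sqrt{nT}\log^KT$ | $\tilde O(T^{1/K}\min\{T/n,n\})$, amortized |
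| Algorithm 1, growing $K$ | $\sqrt{nT}\;T^{o(1)}$ | $T^{o(1)}\min\{T/n,n\}$, amortized |

### 3.3 Stochastic setting

Suppose that the triples $(i_t,j_t,f_t)$ are independent copies of $(i,j,f)$, with an arbitrary law, and let $R(W)=\mathbb Ef(W_{ij})$. Let $\hat W^t_{ij}$ be the prediction that the algorithm would make in round $t$ on the query $(i,j)$. The usual online-to-batch argument (Cesa-Bianchi et al., 2004) gives a one-pass method for agnostic matrix completion.

**Theorem 3.4.** *Let $s$ be uniform in $[T]$ and independent of the run. For $\beta\ge1$ and $W\in\mathcal F(\beta,\tau)\cap[-1,1]^{m\times n}$,*
$$\mathbb E\,R(\hat W^s)-R(W)\le9\Lambda\Big(\frac{\tau\sqrt D}{T}+\frac{\beta}{\sqrt D}\Big)+\frac2T .$$

### 3.4 Margin condition

For outcomes $y_t\in\{\pm1\}$, consider the following conservative variant. It predicts the sign of the score, breaking ties arbitrarily. After a mistake, it runs steps 4 and 5 with $g_t=y_t$. After a correct prediction, it discards the round, leaving its clock and labels unchanged.

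**Theorem 3.5.** *Suppose that some real matrix $W$ with $\|W\|_{\max}\le\gamma$ satisfies $y_tW_{i_tj_t}\ge1$ in all $T$ rounds. With $D=T\wedge\lceil18\Lambda\gamma\rceil^2$, the conservative variant makes at most $200\Lambda^2\gamma^2(m+n)$ mistakes with probability at least $1-1/T$. Its amortized time per round is $\tilde O(T^{1/K}\Lambda^2\gamma^2)$.*

For fixed $K$, this matches up to logarithms the mistake bound of Herbster et al. (2016), whose algorithm computes a full matrix exponential at each update.

### 3.5 Residuals on rectangles

With the square loss, the predictions are nearly unbiased on all $4^n$ pairs of groups at once. This is an online counterpart of the cut approximation of Frieze & Kannan (1999).

**Theorem 3.6.** *Let $m=n\le T$, $D=\lceil T/n\rceil$, and $f_t(y)=(y-y_t)^2/4$ with $y_t\in[-1,1]$. With probability at least $1-1/T$, for all $S,S'\subseteq[n]$,*
$$\Big|\sum_{t:\ i_t\in S,\ j_t\in S'}(y_t-\hat y_t)\Big|\le41\Lambda\sqrt{nT}.$$

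## 4 Concluding remarks

At constant accuracy, competing online with cuts, rankings and matrices of bounded max-norm takes almost linear time, as solving the offline relaxation does.

The result has limits. The regret carries the factor $\Lambda$, which is larger than the logarithmic factors of the slower algorithms. We do not know whether regret $O(\sqrt{nT})$ is compatible with polylogarithmic time per round when $T=O(n)$, nor whether the factor $T/n$ in the running time is needed at longer horizons. The time bound is amortized, although steps 2 to 5 always take $O(K(k+\log T))$ operations. The predictions are clipped inner products and need not form a matrix in the comparator class. We have not optimized the constants, and we report no experiments.

## References

- Abernethy, J. Can we learn to gamble efficiently? *COLT*, 2010.
- Allen-Zhu, Z. and Li, Y. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. *ICML*, 2017.
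- Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- Ballu, M. and Berthet, Q. Mirror Sinkhorn: fast online optimization on transport polytopes. *ICML*, 2023.
- Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
- Bentley, J. and Saxe, J. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- Bhatia, R. *Matrix Analysis*. Springer, 1997.
- Cai, Y. and Lindsey, M. Non-Euclidean dual gradient ascent for entropically regularized linear and semidefinite programming. arXiv:2506.09711, 2025.
- Carmon, Y., Duchi, J., Sidford, A. and Tian, K. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.
- Cesa-Bianchi, N., Conconi, A. and Gentile, C. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 2004.
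- Cesa-Bianchi, N. and Shamir, O. Efficient online learning via randomized rounding. *NeurIPS*, 2011.
- Christiano, P. Online local learning via semidefinite programming. *STOC*, 2014.
- Cutkosky, A. Combining online learning guarantees. *COLT*, 2019.
- Cutkosky, A. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- Foster, D., Rakhlin, A. and Sridharan, K. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.
- Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Hazan, E., Kale, S. and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- Herbster, M., Pasteris, S. and Pontil, M. Mistake bounds for binary matrix completion. *NeurIPS*, 2016.
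- Jin, C., Kakade, S. and Netrapalli, P. Provable efficient online matrix completion via non-convex stochastic gradient descent. *NeurIPS*, 2016.
- Lee, Y. T. and Padmanabhan, S. An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. *COLT*, 2020.
- Tsuda, K., Rätsch, G. and Warmuth, M. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

# Appendix

## A Main proofs

We use two published results.

- **Golden–Thompson** (Bhatia, 1997, Section IX.3). For symmetric $A,A'$, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$.
- **Gaussian singular values** (Davidson & Szarek, 2001, Theorem II.13). For $r\le k$ and $s>0$, all singular values of a $k\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$.

*Proof of Proposition 2.1.* By convexity, $f_t(\hat y_t)-f_t(w)\le g'_t(w-\hat y_t)$. If $g'_t(p_t-\hat y_t)>0$, then $\hat y_t=\operatorname{sign}(g'_t)$. The right side is then nonpositive, and both claims hold with $g_t=0$. Otherwise $g_t=g'_t$ and $g_tp_t\le g_t\hat y_t\le1$, which gives both claims. ∎

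Let $\Phi_h(H)=\zeta\operatorname{tr}e^{\eta_hH}$. Consider a refresh of level $h$ with matrix $H$, and put $X=\zeta\eta_he^{\eta_hH}$. We call the refresh *accurate* if the rows $v_a$ of $V^h$ satisfy
$$z^\top Xz\le2\Big\|\sum_az_av_a\Big\|^2\quad\text{for all $z$ with at most $D$ nonzero entries},\tag{4}$$
$$|\langle v_a,v_b\rangle-X_{ab}|\le\frac\kappa{16}(X_{aa}+X_{bb})\quad\text{for all }a,b\in[N].\tag{5}$$
Using the vectors held in round $t$, define
$$w_t^h=2g_tp_t^h+\frac12\sum_{c\in\{a_t,b_t\}}(\kappa-\theta_{t,c})\|v_c^h\|^2 .$$
Since $\mu_{t,c}=\sum_h\|v_c^h\|^2$, inequality (2) gives
$$\sum_{h=1}^Kw_t^h\le2g_tp_t+\kappa.\tag{6}$$

All the guarantees follow from the next statement. Its proof uses Lemmas A.2 and A.3, which are proved afterwards and do not depend on it.

**Theorem A.1.** *Run Algorithm 1 with step 3 replaced by any adaptive choice of $g_t$ such that $|g_t|\le1$ and $g_tp_t\le1$. With probability at least $1-1/T$, for all $M\le T$, all $\beta,\tau$ and all $W\in\mathcal F(\beta,\tau)$,*
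$$\sum_{t\le M}g_tp_t\ge-\frac{1+\kappa M}2,\tag{7}$$
$$\sum_{t\le M}g_tW_{i_tj_t}\le4\Lambda\tau\sqrt D+(8\Lambda+1)\frac{\beta M}{\sqrt D}.\tag{8}$$

*Proof.* We work on the event of Lemma A.3. Define
$$\Psi_t=\sum_{h=1}^K\ \sum_{J\text{ of level }h}\Phi_h\big(\Delta(J\cap[t])\big).$$
Since $B\ge2$, there are at most $\sum_{r=1}^K(T/B^r+1)\le2T$ terms. At $t=0$ each equals $\zeta N\le1/(2T)$, so $\Psi_0\le1$. We show by induction that
$$\Psi_t\le1+\sum_{s\le t}(2g_sp_s+\kappa).\tag{9}$$

The right side of (9) is at most $1+3T\le4T$, and all terms of $\Psi_t$ are positive. So (9) at time $t$ implies
$$\eta_h\,\Delta(J\cap[t])\preceq\log(4T/\zeta)\,I=L\,I\quad\text{for every window $J$ of every level $h\le K$}.\tag{10}$$

Assume (9) at all times before $t$. Each refresh made up to round $t$ uses a matrix $H=\Delta(J\cap[s])$ with $s<t$. By (10) and Lemma A.3, all these refreshes are accurate.

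Let $J'$ be a window of level $h+1$. We claim that $\eta_h\Delta(J'\cap[t])\preceq I$. Note that every increment satisfies $\delta_s\preceq I$, and that $\eta_h\le1/16$. If $h=K$, then $J'$ is a single round and the claim follows. If $h<K$, apply (10) at time $t-1$ to level $h+1$. As $\eta_h=\eta_{h+1}/(2L)$, it gives $\eta_h\Delta(J'\cap[t-1])\preceq I/2$. Round $t$ adds at most $I/16$, which proves the claim.

Lemma A.2 therefore applies to every nonempty set $J'\cap[t]$. Within a window $J$ of level $h$, its left sides telescope to $\Phi_h(\Delta(J\cap[t]))-\Phi_h(0)$. Summing over $J$ and $h$ gives
$$\Psi_t-\Psi_0\le\sum_{s\le t}\sum_{h}w_s^h .$$
By (6), this proves (9) at time $t$ and completes the induction.

Inequality (7) follows from (9), because $\Psi_M\ge0$.

For (8), give each label used in the first $M$ rounds the vector $x_i$ or $x'_j$ of its row or column. Give the other labels the zero vector, and let $X^*$ be the resulting Gram matrix. A row or column queried $d$ times uses at most $1+d/D$ labels, and these counts $d$ sum to $2M$. Hence
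$$X^*_{cc}\le\beta,\qquad\operatorname{tr}X^*\le\tau+2\beta M/D .$$
By (1), and by (10) for the window of level $1$,
$$2\sum_{t\le M}g_tW_{i_tj_t}=\langle\Delta([M]),X^*\rangle+\sum_{t\le M}\sum_{c\in\{a_t,b_t\}}\theta_{t,c}X^*_{cc}\le\frac L{\eta_1}\operatorname{tr}X^*+2\kappa\beta M .$$
Substituting $L/\eta_1=8\Lambda\sqrt D$ gives (8). ∎

**Lemma A.2.** *Let $J'$ be a window of level $h+1$. Suppose that the refresh of level $h$ at its start, with matrix $H$, is accurate. If $P$ is an initial segment of $J'$ with $\eta_h\Delta(P)\preceq I$, then*
$$\Phi_h\big(H+\Delta(P)\big)-\Phi_h(H)\le\sum_{t\in P}w_t^h .$$

*Proof.* We drop the index $h$. Write $\Delta=\Delta(P)=G-\Theta$, where $G$ is the off-diagonal part and $\Theta$ is diagonal. Each label is used at most $D$ times. So each column of $G$ has at most $D$ nonzero entries, and $0\preceq\Theta\preceq\kappa D\,I$.

For $x\le1$ we have $e^x\le1+x+x^2$, so $e^{\eta\Delta}\preceq I+\eta\Delta+\eta^2\Delta^2$. By Golden–Thompson,
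$$\Phi(H+\Delta)-\Phi(H)\le\langle X,\Delta\rangle+\eta\langle X,\Delta^2\rangle .$$
Now $\Delta^2\preceq2G^2+2\Theta^2\preceq2G^2+2\kappa D\,\Theta$, and $2\eta\kappa D\le1/8$. Therefore
$$\Phi(H+\Delta)-\Phi(H)\le\langle X,G\rangle+2\eta\langle X,G^2\rangle-\tfrac78\langle X,\Theta\rangle.\tag{11}$$

We bound the three terms. Let $r_t=\|v_{a_t}\|^2+\|v_{b_t}\|^2$. Taking $a=b$ in (5) shows that $\frac78X_{aa}\le\|v_a\|^2\le\frac98X_{aa}$. For the first term, (5) gives
$$\langle X,G\rangle=\sum_{t\in P}2g_tX_{a_tb_t}\le\sum_{t\in P}\Big(2g_t\langle v_{a_t},v_{b_t}\rangle+\frac\kappa7r_t\Big).$$

For the second term, step 4 ensures that $u_a=\sum_bG_{ab}v_b$ at the end of $P$. Applying (4) to each column of $G$,
$$\langle X,G^2\rangle=\sum_a(Ge_a)^\top X(Ge_a)\le2\sum_a\|u_a\|^2 .$$
The sum $\sum_a\|u_a\|^2$ starts at zero. In round $t$ it increases by
$$2g_t\big(\langle u_{a_t},v_{b_t}\rangle+\langle v_{a_t},u_{b_t}\rangle\big)+g_t^2r_t,$$
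where the vectors $u$ are those used in step 2 of that round. Since $4\eta\le\kappa/4$,
$$2\eta\langle X,G^2\rangle\le\sum_{t\in P}\Big(8\eta g_t\big(\langle u_{a_t},v_{b_t}\rangle+\langle v_{a_t},u_{b_t}\rangle\big)+\frac\kappa4r_t\Big).$$

For the third term, $\frac78X_{cc}\ge\frac79\|v_c\|^2\ge\frac12\|v_c\|^2$, so
$$\tfrac78\langle X,\Theta\rangle\ge\frac12\sum_{t\in P}\sum_{c\in\{a_t,b_t\}}\theta_{t,c}\|v_c\|^2 .$$
Insert the three bounds in (11). The inner products add up to $2g_tp_t^h$, and $\frac17+\frac14\le\frac12$. ∎

**Lemma A.3.** *With probability at least $1-1/T$, every refresh at which $\eta_hH\preceq L\,I$ is accurate.*

*Proof.* Fix a refresh, drop the index $h$, and condition on the past. Then $F=\sqrt{\zeta\eta}\,q(\eta H)$ is fixed, $\Pi$ is fresh, and $\sum_az_av_a=\Pi^\top Fz$.

*The random projection.* Let $r\in\{2,D\}$. As $z$ ranges over the vectors with at most $r$ nonzero entries, $Fz$ lies in a union of at most $N^r$ subspaces of dimension at most $r$. If $k<N$, apply the singular value bound to each subspace with $s=2\sqrt{rL}$. Except with probability $2N^re^{-2rL}\le2e^{-L}$, all such $z$ satisfy
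$$\big|\,\|\Pi^\top Fz\|-\|Fz\|\,\big|\le3\sqrt{rL/k}\;\|Fz\|\le0.03\sqrt{r/D}\;\|Fz\|.\tag{12}$$
If $k=N$, the left side is zero. There are at most $KT\le T^2$ refreshes. So the outer inequality in (12) holds for all of them, and both values of $r$, except with probability $4T^2e^{-L}\le1/T$.

*The polynomial.* Suppose that $\eta H\preceq L\,I$, and write $H=G-\Theta$ as before. Let $S$ be the diagonal matrix with entries $-1$ on the labels of columns and $+1$ elsewhere. Then $SGS=-G$, so
$$-\eta H=S(\eta H)S+2\eta\Theta\preceq(L+\tfrac18)\,I .$$
Thus $\|\eta H\|\le L+1$. The degree $d$ of $q$ satisfies $d+1\ge4(L+1)$. For $|x|\le L+1$, Taylor's theorem gives
$$|q(x)e^{-x/2}-1|\le e^{L+1}\frac{((L+1)/2)^{d+1}}{(d+1)!}\le e^{L+1}\Big(\frac e8\Big)^{d+1}\le e^{-3(L+1)}\le10^{-4}\kappa .$$
The last step uses $e^{-L}\le1/T\le\kappa$ and $L\ge4$. Hence $\|Fz\|$ is within a factor $1\pm10^{-4}\kappa$ of $(z^\top Xz)^{1/2}$, for every $z$.

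*Conclusion.* With $r=D$, the two estimates give (4). With $r=2$, they show that $\|\sum_az_av_a\|^2$ is within a factor $1\pm\kappa/8$ of $z^\top Xz$ whenever $z$ has at most two nonzero entries. Applying this to $z=e_a+e_b$ and $z=e_a-e_b$, and subtracting, gives (5). ∎

### A.1 Online setting

*Proof of Theorem 3.1.* By Proposition 2.1, Theorem A.1 applies, and $\operatorname{Reg}_T(W)\le\sum_tg_t(W_{i_tj_t}-p_t)$. Combine (7) and (8) at $M=T$. Since $\kappa T\ge1$ and $\beta\ge1$,
$$\operatorname{Reg}_T(W)\le4\Lambda\tau\sqrt D+(8\Lambda+2)\frac{\beta T}{\sqrt D}.$$
This gives the first bound, as $\Lambda\ge2$. For the second, $\beta T/\tau\le D\le2\beta T/\tau$ and $9(\sqrt2+1)\le22$.

It remains to bound the time. Consider a refresh inside a window $J$ of level $h$. The matrix $H$ has at most $4|J|$ nonzero entries, supported on at most $2|J|$ labels, and is assembled in time $O(|J|\log T)$. On those labels, Horner's rule computes $q(\eta_hH)\Pi$ in time $O(|J|kL)$.

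On every other label, $q(\eta_hH)$ acts as the identity, because $q(0)=1$. The corresponding row of $V^h$ is a multiple of a row of $\Pi$, and is generated on first use in time $O(k)$. Rows of $U^h$ are also created on first use.

Each window $J$ contains at most $B$ refreshes of its level, and the windows of one level partition $[T]$. All refreshes together therefore cost $O(KBTkL)$, with $B\le2T^{1/K}$. If labels and rows are kept in balanced search trees, steps 2 to 5 cost $O(K(k+\log T))$ per round. ∎

### A.2 Max-cut, gambling and collaborative filtering

*Proof of Theorem 3.2.* In part 1, $W\in\mathcal F(\gamma,2n\gamma)$ and $T/n\le D\le2T/n$. Thus $N\le4n$, and Theorem 3.1 gives both bounds, since $9(2\sqrt2+1)\le35$.

A cut has a one-dimensional factorization with $\beta=1$. For a ranking, place the positions in order at the leaves of a complete binary tree of depth $\lceil\log_2n\rceil$. Let $\lambda_i$ and $\lambda'_i$ be the indicator vectors of the nodes where the path to $\pi(i)$ turns left and right, respectively. Take $x_i=(\lambda_i,\lambda'_i)$ and $x'_j=(\lambda'_j,-\lambda_j)$. Their squared norms equal the depth. Only the node where the two paths separate contributes to $\langle x_i,x'_j\rangle$, and it contributes $\operatorname{sign}(\pi(j)-\pi(i))$.

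In part 2, write a singular value decomposition $W=Q\Sigma Q'^\top$, and take as factors the rows of $Q\Sigma^{1/2}$ and $Q'\Sigma^{1/2}$. Their squared norms sum to at most $2\rho$. Moreover,
$$\|x_i\|^2=\big((WW^\top)^{1/2}\big)_{ii}\le\big((WW^\top)_{ii}\big)^{1/2}\le\sqrt n,$$
and likewise for $x'_j$. So $W\in\mathcal F(\sqrt n,2\rho)$. Here $1\le\sqrt n\,T/\rho\le T$ and $N\le2n+2\rho/\sqrt n\le4n$. Theorem 3.1 concludes as before. ∎

*Proof of Corollary 3.3.* For $T\ge16$, take $K=\lceil\sqrt{\log T/\log\log T}\rceil$. Both $\Lambda$ and $T^{1/K}$ are then $\exp(O(\sqrt{\log T\log\log T}))=T^{o(1)}$. By Theorem 3.2, it suffices that
$$T\ge\big(35\Lambda\lceil\log_2n\rceil\big)^2\,n/\varepsilon^2 .$$
This holds for some $T=(n/\varepsilon^2)^{1+o(1)}$, and the amortized time is $T^{1+o(1)}/n$. ∎

### A.3 Stochastic setting

*Proof of Theorem 3.4.* Regard each sketching matrix as drawn in full at its refresh. Then $\hat W^t$ is independent of $(i_t,j_t,f_t)$, so $\mathbb E R(\hat W^s)-R(W)=\mathbb E\operatorname{Reg}_T(W)/T$. The regret never exceeds $2T$, and the bound of Theorem 3.1 fails with probability at most $1/T$. ∎

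### A.4 Margin condition

*Proof of Theorem 3.5.* The margin condition forces $\gamma\ge1$. If $T<\lceil18\Lambda\gamma\rceil^2$, then $T\le361\Lambda^2\gamma^2$, and the bound is trivial because $m+n\ge2$. Otherwise $18\Lambda\gamma\le\sqrt D\le19\Lambda\gamma$.

The $M$ rounds with a mistake form a run of Algorithm 1 in which $g_t=y_t$ and $g_tp_t\le0$. Apply (8) with $\beta=\gamma$ and $\tau=\gamma(m+n)$:
$$M\le\sum_{t\le M}g_tW_{i_tj_t}\le4\Lambda\gamma(m+n)\sqrt D+\frac{9\Lambda\gamma M}{\sqrt D}\le76\Lambda^2\gamma^2(m+n)+\frac M2 .$$
This gives the mistake bound. A discarded round costs only step 2, so the time bound follows from Theorem 3.1. ∎

### A.5 Residuals on rectangles

*Proof of Theorem 3.6.* Here $g'_t=(y_t-\hat y_t)/2$. This is nonpositive when $p_t>1$ and nonnegative when $p_t<-1$, so $g_t=g'_t$ in every round. The indicator matrix of $S\times S'$ and its negative belong to $\mathcal F(1,2n)$. Applying (8) to both, the absolute value in the statement is at most
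$$2\Big(8\Lambda n\sqrt D+\frac{9\Lambda T}{\sqrt D}\Big)\le2(8\sqrt2+9)\,\Lambda\sqrt{nT}\le41\Lambda\sqrt{nT}.\qquad∎$$
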